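# The Price of Sampling in Competitive Control of Continuous-time Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a controller that reads a continuous-time linear system at finitely many instants can compete with the clairvoyant optimal input. The system is known and controllable, and the input cost is quadratic. An oblivious adversary chooses the disturbance and the state costs, which are nonnegative, smooth and strongly convex.

We prove that the best competitive ratio of a deterministic sampled controller, however fast it samples, is that of applying no control. It is therefore infinite unless the system is already asymptotically stable. Random sampling times remove this obstruction. With mean sampling period $h$, the optimal ratio over all randomized adaptive algorithms is $1+\lambda_0+c_*h+o(h)$ as $h\to0$, where two Riccati equations give $\lambda_0$ and $c_*>0$. A controller with piecewise constant input and a slightly jittered clock attains both terms. For slow sampling, with arbitrary inputs allowed between samples, we determine the optimal ratio up to a factor independent of $h$.

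## 1 Introduction

A robot moves continuously, but its controller reads it only at isolated instants. Disturbances act and costs accumulate between the readings. The designer must therefore decide how often to sample and when to take the samples.

Li, Dong, Chang, Wang and Zhang [1] brought this issue into online non-stochastic control. Their controller samples with period $h=\Theta(T^{-1/2})$ and has regret $\tilde O(\sqrt T)$ against the best strongly stable linear feedback. The sampling rate grows with the horizon, and the benchmark can cost much more than the best input in hindsight [7]. They list the competitive ratio, which uses the latter benchmark, as an open direction.

Optimal competitive ratios are known for discrete-time linear-quadratic control [8, 9]. Those results do not settle the sampled problem, because the clairvoyant controller pays only for the integral of its cost. It pays nothing for the state it occupies at the sampling instants. This raises the question:

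> *What is the best competitive ratio that a given number of interactions per unit time can achieve, and how should the interactions be scheduled?*

We consider known controllable systems, a quadratic input cost, and nonnegative, smooth, strongly convex state costs chosen by an oblivious adversary. Let $\mathrm{CR}(h)$ be the optimal ratio with mean sampling period $h$. We prove three results.

1. **Fast sampling.** As $h\to0$, $\mathrm{CR}(h)=1+\lambda_0+c_*h+o(h)$, with explicit constants. The lower bound allows adaptive sampling times and arbitrary inputs between samples. The matching algorithm holds its input constant between samples, and its clock ignores the data.
2. **Deterministic sampling.** No deterministic algorithm has a better ratio than the input $u\equiv0$, whatever its sampling rate. This applies in particular to the algorithm of [1].
3. **Slow sampling.** Let $\alpha$ be the largest real part of an eigenvalue of the system matrix, and let $k$ be the size of the largest Jordan block with that real part. For $h\ge1$, $\mathrm{CR}(h)$ is $\Theta(h^{2k})$ if $\alpha=0$ and $\Theta(h^{2k-3}e^{2\alpha h})$ if $\alpha>0$. If $\alpha<0$, it tends to the ratio of $u\equiv0$ as $h\to\infty$. Here the input may vary between samples.

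For a system that is not asymptotically stable, random sampling at any positive rate thus gives a finite ratio, while deterministic sampling never does. The upper bounds hold for every horizon and have no additive term. They need no bound on the disturbance and no continuity of the costs in time.

## 2 Related Works

**Online Continuous Control.** The regret bound of [1] extends the discrete-time result of [2]. For stochastic systems, [3] studies identification and regret from finitely many samples, and [4] learns when to interact. The leading cost of holding actions fixed in a controlled jump process is computed in [5]. These works do not compare with a clairvoyant input under adversarial disturbances.

**Competitive Control.** In discrete time, [6] finds the optimal ratio for strongly convex costs with a squared movement cost, and [7] gives constant ratios for input-disturbed systems. For fixed quadratic costs, [8] constructs competitive controllers and [9] gives the optimal ratio in closed form. Regret minimization attains that ratio up to a sublinear additive term [10]. Theorem 2 shows that this last conclusion can fail for a continuous-time system read on a fixed grid.

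Our proximal update resembles the algorithm of [6]. A long mild phase followed by a sudden stiff cost also appears in the lower bound there.

**Robust and Sampled-data Control.** When the state cost is a fixed quadratic, $1+\lambda_0$ is the inverse square of the Glover–McFarlane stability margin [11]. Our potential has the two-Riccati form of $H_\infty$ theory [12], and controllers that alternate flows with jumps are standard for sampled measurements [14]. Our main contribution is the dependence of the ratio on the sampling.

Theorem 2 builds on the classical fact that point sampling is unbounded on $L^2$ [13]. The use of independent random gaps to suppress aliasing goes back to [15]. Recent work studies small-noise limits under renewal sampling [16] and robustness against unwanted jitter [17]. We know of no earlier determination of the competitive ratio under a sampling budget.

## 3 Problem Setting

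We write $|z|$ for the Euclidean norm and $|z|_P^2=z^\top Pz$.

### 3.1 Continuous-time Linear Systems

The state $x_t\in\mathbb R^n$ and the total cost are given by
$$\dot x_t=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad J=\int_0^T\big(f_t(x_t)+|u_t|^2\big)\,dt .$$
Any positive definite quadratic input cost takes this form after a change of input coordinates.

An *instance* is a triple $(T,w,f)$. We require that $w$ and $t\mapsto f_t(0)$ be integrable and that $(t,x)\mapsto f_t(x)$ be Borel. The clairvoyant cost $\mathrm{OPT}$ is the infimum of $J$ over all square-integrable inputs. The *free response* to $w$ is the state produced by $u\equiv0$.

### 3.2 Sampled Algorithms

**Definition 1.** A *sampled algorithm* has a private random seed and takes finitely many samples in $[0,T]$. At a sampling time $\tau$ it reads the state $x_\tau$ and the function $f_\tau$. The next sampling time, and the square-integrable input until then, are measurable functions of $T$, the seed and the earlier readings.

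The algorithm has *period $h$* if, on every instance, its expected number of samples is at most $T/h+1$. It is *deterministic* if it ignores the seed.

### 3.3 Assumptions

**Assumption 1.** The pair $(A,B)$ is known and controllable.

**Assumption 2.** There are known matrices $0\prec Q_-\preceq Q_+$ such that each $f_t$ is nonnegative, differentiable, and satisfies
$$|z|_{Q_-}^2\le f_t(x+z)-f_t(x)-\nabla f_t(x)\cdot z\le |z|_{Q_+}^2\qquad\text{for all }x,z .$$

The minimizer $\theta_t$ of $f_t$ may move arbitrarily, so tracking problems are included.

### 3.4 Constants of the System

Let $X$ and $Y$ be the positive definite solutions of
$$A^\top X+XA-XBB^\top X+Q_+=0,\qquad A^\top Y+YA+YBB^\top Y-Q_-=0. \tag{1}$$
Put $K=B^\top X$ and $A_c=A-BK$. We use the following standard facts of linear-quadratic control without disturbance.

- The matrix $A_c$ is Hurwitz.
- With state cost $|x|^2_{Q_+}$, the optimal cost from $p$ tends to $|p|_X^2$ as the horizon grows, whether the terminal state is free or zero.
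- With state cost $|x|^2_{Q_-}$, the optimal cost of steering $0$ to $p$ tends to $|p|_Y^2$. This is the previous fact in reversed time.

Define
$$\lambda_0=\max_{p\ne0}\frac{|p|_X^2}{|p|_Y^2},\qquad
c_*=\max_{0\neq p\in\ker(\lambda_0Y-X)}\frac{|p|^2_{Q_++\lambda_0Q_-}}{2|p|_Y^2}.$$

Let $\Gamma_l$ be the norm on $L^2[0,l]$ of the map $v\mapsto Q_+^{1/2}\xi$, where $\dot\xi=A\xi+Bv$ and $\xi_0=0$. Let $\Gamma=\sup_l\Gamma_l$. If $A$ is Hurwitz, $\Gamma$ is the $H_\infty$ norm of $Q_+^{1/2}(sI-A)^{-1}B$. Otherwise $\Gamma=\infty$, since an input of finite energy can excite a mode that does not decay.

### 3.5 Competitive Ratio Formulation

The ratio $\mathrm{CR}(\mathcal A)$ of an algorithm is the least $\rho$ such that
$$\mathbb E\,J(\mathcal A)\le\rho\,\mathrm{OPT}\qquad\text{on every instance,}$$
and it is infinite if there is no such $\rho$. As in [1], the instance is fixed in advance, so it does not depend on the seed. We define $\mathrm{CR}(h)$ as the infimum of $\mathrm{CR}(\mathcal A)$ over sampled algorithms of period $h$.

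## 4 Algorithm Design

The algorithm for fast sampling has three parts.

First, a clock with independent random gaps chooses the sampling times. Its phase drifts, so it soon forgets where its earlier samples fell.

Next, the controller stores one vector $e_t$, which is the displacement it intends to remove from the state. Each reading corrects this vector by a proximal step. The step is weighted by the trapezoid rule on the random grid.

Finally, $e_t$ decays between samples according to $A_c$. The input is the average of a linear function of $e_t$ over the coming gap.

**Definition 2.** For $\eta\in(0,\frac12)$, the *jittered clock* is the stationary renewal process on $\mathbb R$ whose gap distribution is uniform on $[(1-\eta)h,(1+\eta)h]$. Label its points so that $\tau_0<0\le\tau_1$, and put
$$g_i=\tau_{i+1}-\tau_i,\qquad a_i=\tfrac12(g_{i-1}+g_i).$$

Thus $g_0$ is size-biased, the origin is uniform in that gap, and the other gaps are independent. The expected number of points in $[0,T]$ is $T/h$.

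**Algorithm 1 (Jittered proximal control).**

*Input:* $h,\eta$ and $\lambda>0$. Set $q=1+1/\lambda$ and $N=Q_++\lambda Q_-$.

Use $u=0$ before $\tau_1$, and set $e_1^-=0$. For $i=1,2,\dots$:

1. Read $x_{\tau_i}$ and $f_{\tau_i}$, and draw $g_i$. Set $\Lambda_i=\lambda Y-X-\frac12g_{i-1}N$.
2. Compute
$$e_i^+=\arg\min_e\Big\{a_i\big(\lambda f_{\tau_i}(x_{\tau_i}-e)+|e|^2_{Q_+}\big)+|e-e_i^-|^2_{\Lambda_i}\Big\}.$$
3. On $[\tau_i,\tau_{i+1})$, let $e_t=\exp(A_c(t-\tau_i))e_i^+$ and apply the constant input
$$u=-\frac q{g_i}\int_{\tau_i}^{\tau_{i+1}}Ke_t\,dt .$$
4. Set $e_{i+1}^-=\exp(A_cg_i)e_i^+$.

For slow sampling we seek only the correct order, and a simpler rule suffices.

**Algorithm 2 (Random-phase reset control).**

Draw $\tau_1$ uniformly from $[0,h)$, and sample at $\tau_i=\tau_1+(i-1)h$. Start with $e=0$. At each sample, reset $e$ to $x_{\tau_i}-\theta_{\tau_i}$. Between samples, let $\dot e=A_ce$ and apply $u=-Ke$.

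Neither algorithm uses $T$.

## 5 Main Result

**Theorem 1 (Fast sampling).** Under Assumptions 1 and 2,
$$\mathrm{CR}(h)=1+\lambda_0+c_*h+o(h)\qquad\text{as }h\to0 .$$
More precisely, $\mathrm{CR}(h)\ge1+\lambda_0+c_*h-O(h^2)$. For any fixed $\eta\in(0,\frac12)$ and $c>(1+\eta)c_*$, and all sufficiently small $h$, Algorithm 1 with $\lambda=\lambda_0+ch$ is well defined and has ratio at most
$$1+\lambda_0+ch+O\big(h^2\log^4(1/h)\big).$$
The implied constants depend only on $A,B,Q_\pm,\eta,c$.

The constant $1+\lambda_0$ cannot be improved even by observing continuously (Appendix F). Hence $c_*h$ is exactly the first-order price of sampling.

**Theorem 2 (Deterministic sampling).** Suppose Assumptions 1 and 2 hold.

(a) The least ratio of a deterministic sampled algorithm, with no limit on its sampling rate, is $1+\Gamma^2$. This is the ratio of $u\equiv0$, and it is infinite unless $A$ is Hurwitz.

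(b) Fix $h,W>0$ and $0<\rho'<1+\Gamma^2$. There is $c'>0$ with the following property. For every deterministic algorithm that samples on the grid $h\mathbb Z$, and every sufficiently large $T$, some instance with $f_t(x)=|x|^2_{Q_+}$ and $|w_t|,|\dot w_t|\le W$ has
$$J\ge\rho'\,\mathrm{OPT}+c'T.$$

Part (b) is consistent with the regret bound of [1], where $h$ shrinks as $T$ grows.

**Theorem 3 (Slow sampling).** Suppose Assumptions 1 and 2 hold. Let $\alpha$ be the largest real part of an eigenvalue of $A$, and let $k$ be the size of the largest Jordan block whose eigenvalue has real part $\alpha$. For $h\ge1$,
$$\mathrm{CR}(h)=\begin{cases}\Theta(h^{2k}),&\alpha=0,\\[2pt] \Theta(h^{2k-3}e^{2\alpha h}),&\alpha>0,\end{cases}$$
with constants depending only on $A,B,Q_\pm$. Algorithm 2 attains these orders. If $\alpha<0$, then $\mathrm{CR}(h)\le1+\Gamma^2$ for all $h$, and $\mathrm{CR}(h)\to1+\Gamma^2$ as $h\to\infty$.

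All the lower bounds use smooth disturbances that can be rescaled freely. They therefore persist under the restriction $|w_t|,|\dot w_t|\le W$ of [1]. When $Q_-=Q_+=Q$, they use only the cost $|x|_Q^2$. So the three theorems also hold for the classical problem with one known quadratic cost.

**Challenge and Proof Sketch.** An adversary who knows the sampling times can erase the effect of a disturbance in tiny intervals around them. This barely changes any cost, and it hides the disturbance completely. This is the argument for Theorem 2.

Against a randomized algorithm, the adversary delivers one short push at a uniformly random time. The algorithm cannot react before its next sample. Convexity shows that the resulting loss is at least that of a delay uniform on $[0,h]$. Optimizing the direction of the push gives $c_*$.

The upper bound must meet two conflicting demands. The gaps must be almost equal, since otherwise the mean delay exceeds $h/2$. The samples must also represent a cost that can oscillate arbitrarily fast, along a trajectory that depends on those same samples.

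We first prove a competitive inequality for the trapezoid sum of the state costs. It holds for every realization of the clock, and it leaves a spare term proportional to $h\sum_i|e_i^+-e_i^-|^2$. We then compare the state with a forecast made $O(\log(1/h))$ samples earlier. The clock mixes during that time, so the trapezoid sum is almost unbiased along the forecast. The forecast error comes mainly from recent corrections to $e$, and the spare term pays for it.

## 6 Examples

Consider $\dot x=\alpha x+u+w$ with cost $x^2+u^2$. Here $X=\alpha+\sqrt{1+\alpha^2}$ and $Y=1/X$, so
$$\mathrm{CR}(h)=(1+X^2)\Big(1+\frac{Xh}2\Big)+o(h).$$
The best deterministic ratio is $1+\alpha^{-2}$ for $\alpha<0$, and it is infinite for $\alpha\ge0$. For the integrator, the optimal randomized ratio is $2+h+o(h)$ for small $h$ and $\Theta(h^2)$ for large $h$.

For large $h$, a double integrator has ratio $\Theta(h^4)$. A linearized inverted pendulum with unstable pole $\alpha$ has ratio $\Theta(e^{2\alpha h}/h)$.

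## 7 Conclusion, Limitations and Future Directions

Under Assumptions 1 and 2, we have found the optimal competitive ratio exactly for deterministic sampling, to first order for fast randomized sampling, and up to a constant factor for slow randomized sampling. To first order in $h$, nothing is gained by adapting the sampling times or by shaping the input between samples.

The results need known dynamics, a quadratic input cost and an adversary who cannot see the clock. The clock uses a continuous distribution. The sensor takes point samples, so analog prefilters and continuously monitored triggers are outside the model. We have not found $\mathrm{CR}(h)$ exactly at a fixed $h$, nor the slow-sampling order when the input must be constant between samples.

---

# Appendix

The letter $C$ denotes constants that depend only on $A,B,Q_\pm$ and, for Algorithm 1, on $\eta,c$. In the analysis of Algorithm 1, $h$ is sufficiently small, $\lambda=\lambda_0+ch$, and
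$$\rho=1+\lambda=q\lambda,\qquad j_i=e_i^+-e_i^-.$$
A subscript $i$ denotes evaluation at $\tau_i$. Superscripts $-$ and $+$ denote values before and after the update.

For the upper bounds, fix any comparator input $v\in L^2[0,T]$, with state $x^*$ and cost $J^*$. Extend the instance to all times as follows. Outside $[0,T]$, put $w=v=0$ and $f_t(x)=|x-x_t^*|^2_{Q_+}$. For $t<0$, put $x=x^*=e=0$ and $u=0$.

This extension leaves $J^*$ unchanged. It can only increase the cost of our algorithms, which do not use $T$. We may therefore let $J$ denote their cost over $[0,\infty)$.

## A Proof of Theorem 1

The lemmas used here are stated in Appendix B.

**Upper bound.** The algorithm is well defined by Lemma 4. Define the sampled costs
$$\hat J=\sum_{i\ge1}a_if_i(x_i)+\int_0^\infty|u|^2dt,\qquad
\hat J^*=\sum_{i\ge1}a_if_i(x_i^*)+\int_0^\infty|v|^2dt .$$
The clock is stationary with intensity $1/h$, and the weight of a typical point has mean $h$. Hence $\mathbb E\sum_ia_i\varphi(\tau_i)=\int\varphi$ for every deterministic Borel $\varphi\ge0$. In particular, $\mathbb E\hat J^*=J^*$.

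Lemma 6 followed by Lemma 5 gives
$$\mathbb EJ\le\mathbb E\Big[\hat J+\kappa h\sum_i|j_i|^2\Big]+Ch^2\log^4(1/h)J^*
\le\big(\rho+Ch^2\log^4(1/h)\big)J^* .$$
Now take the infimum over $v$.

**Lower bound.** Let $p$ attain the maximum that defines $c_*$, so that $Xp=\lambda_0Yp$. Evaluate both equations (1) at $p$, and multiply the second by $\lambda_0$:
$$2Xp\cdot Ap-|Kp|^2+|p|_{Q_+}^2=0,\qquad 2Xp\cdot Ap+\lambda_0^{-1}|Kp|^2-\lambda_0|p|^2_{Q_-}=0 .$$
Subtracting gives $(1+\lambda_0^{-1})|Kp|^2=2c_*|p|_Y^2$. Equivalently,
$$(1+\lambda_0)|Kp|^2=2c_*|p|_X^2.$$

Apply Lemma 8 with $p'=-\lambda_0p/(1+\lambda_0)$. Its denominator is $|p|_X^2/(1+\lambda_0)$, and $\Psi_p(s)=|p|_X^2+s|Kp|^2+O(s^2)$. Therefore
$$\mathrm{CR}(h)\ge1+\lambda_0+c_*h-O(h^2).$$

The upper bound holds for every $c>c_*$ once $\eta$ is small enough. Hence $(\mathrm{CR}(h)-1-\lambda_0)/h\to c_*$. ∎

## B Key Lemmas

We begin with two sets of elementary facts. If $f$ satisfies Assumption 2 and has minimizer $\theta$, then
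$$f(x)\ge|x-\theta|_{Q_-}^2,\qquad f(x)\ge\big|\tfrac12\nabla f(x)\big|^2_{Q_+^{-1}},\qquad
\sqrt{f(x+z)}\le\sqrt{f(x)}+|z|_{Q_+}. \tag{2}$$
The first is the lower quadratic bound at $\theta$. The second follows from $f\ge0$ and the upper quadratic bound with $z=-\frac12Q_+^{-1}\nabla f(x)$. The third follows from the second and the upper quadratic bound.

If $\dot z=Az+Bb$, then (1) gives
$$\frac d{dt}|z|_X^2=-|z|_{Q_+}^2+|Kz|^2+2Kz\cdot b,\qquad
\frac d{dt}|z|_Y^2=|z|_{Q_-}^2+|b|^2-|b-B^\top Yz|^2. \tag{3}$$

The constant $c_*$ enters the upper bound only through the next lemma.

**Lemma 4.** There is $\kappa>0$, independent of $h$, such that $\Lambda_i\succeq\kappa hI$ for all $i$.

*Proof.* Put $P_0=\lambda_0Y-X\succeq0$ and $P_1=cY-\frac{1+\eta}2(Q_++\lambda_0Q_-)$. Since $c>(1+\eta)c_*$, the form $P_1$ is positive definite on $\ker P_0$. By compactness of the unit sphere, $sP_0+P_1\succeq2\kappa I$ for some $s,\kappa>0$. For small $h\le1/s$,
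$$\Lambda_i\succeq P_0+hP_1-Ch^2I\succeq h(sP_0+P_1)-Ch^2I\succeq\kappa hI. \qquad∎$$

The next two lemmas control the sampled cost and its difference from the true cost.

**Lemma 5.** For every realization of the clock,
$$\hat J+\kappa h\sum_i|j_i|^2\le(\rho+Ch^2)\hat J^*,\qquad h\sum_i|e_i^+|^2\le C\hat J^* .$$

**Lemma 6.** We have
$$\mathbb EJ\le\mathbb E\Big[\hat J+\kappa h\sum_i|j_i|^2\Big]+Ch^2\log^4(1/h)J^*.$$

For the lower bounds we need three definitions.

- A *probe* is a number $L>0$ together with a smooth disturbance $w$ compactly supported in $(0,L)$.
- Its *delayed cost* $\Psi(s)$ is the infimum of $\int_0^L(|x|_{Q_+}^2+|u|^2)dt$, starting from $x_0=0$, over inputs that vanish before time $s$. The function $\Psi$ is nondecreasing and bounded.
- A *round trip* is an input on $[-L,L]$ that takes the state from $0$ to $0$ under $w$. Its cost uses the state cost $|x|_{Q_-}^2$ before time $0$ and $|x|^2_{Q_+}$ afterwards.

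**Lemma 7.** If a probe has a round trip of cost $O>0$, then for every $h>0$,
$$\mathrm{CR}(h)\ge\frac1{O\,h}\int_0^h\Psi(s)\,ds .$$

**Lemma 8.** For all $h>0$, $p\ne0$ and $p'\in\mathbb R^n$,
$$\mathrm{CR}(h)\ge\frac{h^{-1}\int_0^h\Psi_p(s)\,ds}{|p'|_Y^2+|p+p'|_X^2},$$
where
$$\Psi_p(s)=\int_0^s|e^{At}p|_{Q_+}^2dt+|e^{As}p|_X^2=|p|_X^2+\int_0^s|Ke^{At}p|^2dt .$$

The two expressions for $\Psi_p$ agree by (3).

## C The Evolution of the Potential

For Algorithm 1, define
$$y=x^*-x,\qquad\delta=y+e,\qquad S=q|y|_X^2+q|\delta|^2_{\lambda Y-X},\qquad\Theta=|\delta|_N^2-|y|_{Q_+}^2 .$$
The disturbance cancels in the equation for $y$. At a sample, $y$ is continuous, while $e$ and $\delta$ both jump by $j_i$.

We first follow the potential $S$ between samples.

**Lemma 9.** For each $i\ge0$,
$$S_{i+1}^--S_i^+\le\frac{qg_i}2(\Theta_i^++\Theta_{i+1}^-)+\int_{\tau_i}^{\tau_{i+1}}(\rho|v|^2-|u|^2)dt+Ch^3\big(|y_i|^2+|e_i^+|^2\big).$$

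*Proof.* All integrals in this proof are over the gap. Put
$$u^\circ=-qKe,\qquad\omega=u-u^\circ,\qquad b=v-u-Ke=v-\omega+Ke/\lambda,\qquad r=b-B^\top Y\delta .$$
Then $\dot\delta=A\delta+Bb$ and $\dot y=Ay+B(b+Ke)$. By (3) and $\delta=y+e$,
$$\frac d{dt}\big(|y|_X^2-|\delta|_X^2\big)=|\delta|_{Q_+}^2-|y|^2_{Q_+}-|Ke|^2-2Ke\cdot b .$$
Multiply this by $q$ and add $\rho\frac d{dt}|\delta|_Y^2$. Completing the square with $q+q/\lambda=q^2$ gives
$$\dot S=q\Theta+\rho|v-\omega|^2-|u^\circ|^2-\rho|r|^2. \tag{4}$$

Let $\zeta=(y,e)$, let $Z$ be the supremum of $|\zeta|$ on the gap, and let $R=\int|r|$. Since $b=r+B^\top Y\delta$, the derivative $\dot\zeta$ is a linear function of $(\zeta,r)$ with bounded coefficients. So the oscillation of $\zeta$ on the gap is at most $C(hZ+R)$. For small $h$ this also gives $Z\le C(|\zeta_i^+|+R)$.

*Holding the input.* The input $u$ is the mean of $u^\circ$ on the gap. Hence $\int|u|^2\le\int|u^\circ|^2$, $\int\omega=0$ and $|\omega|\le ChZ$. Moreover,
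$$|v-\omega|^2\le|v|^2-2\omega\cdot(v-\omega),\qquad v-\omega=r+B^\top Y\delta-Ke/\lambda .$$
Since $\int\omega=0$, the part of $v-\omega$ that is linear in $\zeta$ contributes only through its oscillation. Thus
$$\int|v-\omega|^2\le\int|v|^2+C(h^3Z^2+hZR).$$

*The trapezoid rule.* If $\bar t$ is the midpoint of the gap, integration by parts gives
$$\int\Theta-\frac{g_i}2(\Theta_i^++\Theta_{i+1}^-)=-\int(t-\bar t)\dot\Theta\,dt .$$
Here $\dot\Theta$ is a quadratic form in $\zeta$ plus a term bounded by $CZ|r|$. The quadratic form oscillates by at most $CZ(hZ+R)$, and $\int(t-\bar t)\,dt=0$. So this difference is also at most $C(h^3Z^2+hZR)$.

Finally, $R^2\le2h\int|r|^2$. Together with the bound on $Z$ and Young's inequality, this gives
$$C(h^3Z^2+hZR)\le C'h^3|\zeta_i^+|^2+\int|r|^2$$
for small $h$. Integrate (4) and use $\rho\ge1$ to absorb the last term. ∎

Next we follow the potential across a sample. Define
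$$\nu_i=\tfrac\lambda2\nabla f_i(x_i-e_i^+)-Q_+e_i^+ .$$

**Lemma 10.** For each $i\ge1$,
$$S_i^+-S_i^-+\frac q2\big(g_{i-1}\Theta_i^-+g_i\Theta_i^+\big)
\le a_i\big(\rho f_i(x_i^*)-f_i(x_i)\big)-\frac{a_i}\lambda|\nu_i|^2_{Q_+^{-1}}-q|j_i|^2_{\Lambda_i}. \tag{5}$$
Moreover,
$$|y_i|^2+|e_i^+|^2\le C\big(f_i(x_i)+f_i(x_i^*)+|\nu_i|^2\big). \tag{6}$$

*Proof.* Drop the index $i$, and write $e,\delta,\Theta$ for the values after the update. Put $\hat x=x-e$ and $\gamma=\frac12\nabla f(\hat x)$. Then
$$x=\hat x+e,\qquad x^*=\hat x+\delta,\qquad \lambda\gamma=\nu+Q_+e .$$
The optimality condition of the proximal step is $\Lambda j=a\nu$.

Apply the upper quadratic bound to $f(x)$ and the lower one to $f(x^*)$, both at $\hat x$. Then use $f(\hat x)\ge|\gamma|^2_{Q_+^{-1}}$:
$$\begin{aligned}
f(x)-\rho f(x^*)&\le-\lambda|\gamma|^2_{Q_+^{-1}}+2\gamma\cdot e+|e|_{Q_+}^2-2\rho\gamma\cdot\delta-\rho|\delta|^2_{Q_-}\\
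&=-\lambda^{-1}|\nu|^2_{Q_+^{-1}}+q|e|^2_{Q_+}-2q(\nu+Q_+e)\cdot\delta-q\lambda|\delta|_{Q_-}^2\\
&=-\lambda^{-1}|\nu|^2_{Q_+^{-1}}-2q\nu\cdot\delta-q\Theta .
\end{aligned}$$
By the definition of $\Lambda$, the left side of (5) equals
$$qa\Theta+q\big(|\delta|_\Lambda^2-|\delta-j|_\Lambda^2\big)=qa\Theta+2qa\,\nu\cdot\delta-q|j|_\Lambda^2 .$$
These two displays prove (5).

For (6), the first inequality in (2) gives $|y|^2\le C(f(x)+f(x^*))$. Convexity and nonnegativity give $2\gamma\cdot e\le f(x)$. Hence
$$|e|_{Q_+}^2=\lambda\gamma\cdot e-\nu\cdot e\le\tfrac\lambda2f(x)+|\nu||e|,$$
which yields $|e|^2\le C(f(x)+|\nu|^2)$. ∎

## D Proof of Lemma 5

Sum Lemma 9 over $0\le i<l$ and (5) over $1\le i\le l$. We have $y_0=e_0^+=0$, and the intermediate terms in $S$ and $\Theta$ cancel. What remains on the left is
$$S_l^++\frac{qg_l}2\Theta_l^+=q|y_l|^2_{X-g_lQ_+/2}+q|\delta_l^+|^2_{\lambda Y-X+g_lN/2},$$
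which is nonnegative for small $h$.

Let $\hat J_l$ be the part of $\hat J$ incurred up to and including time $\tau_l$, and put $H_l=\sum_{i\le l}a_i|\nu_i|^2_{Q_+^{-1}}/\lambda$. Using (6), Lemma 4, $q\geq1$ and $a_i\ge h/2$, we obtain
$$\hat J_l+H_l+\kappa h\sum_{i\le l}|j_i|^2\le\rho\hat J^*+Ch^2\big(\hat J_l+H_l+\hat J^*\big).$$
All terms are finite. For small $h$, it follows that $\hat J_l+H_l\le C\hat J^*$. Substituting this on the right and letting $l\to\infty$ proves the first claim. Summing (6) proves the second. ∎

## E Proof of Lemma 6

We use the exponential renewal theorem [18, 19] in the following form. Let $F$ be a distribution on $(0,\infty)$ with mean one and a bounded, compactly supported density. Let $U=\sum_{l\ge0}F^{*l}$. For every bounded, compactly supported Borel function $z$ on $[0,\infty)$, there is $\beta>0$ such that
$$(U*z)(s)=\int z+O(e^{-\beta s})\qquad\text{as }s\to\infty .$$

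**The clock mixes.** Let $\sigma$ be the first sampling time at or after a given deterministic time. Let $\mathcal F_\sigma$ be generated by the clock up to $\sigma$. The later gaps are independent and identically distributed, and they are independent of $\mathcal F_\sigma$.

Take $F$ uniform on $[1-\eta,1+\eta]$ and $z(s)=F'(s)(s+1)/2$, so that $\int z=1$. For each sample after $\sigma$, condition on the preceding sample and average over the two adjacent gaps. For every nonnegative $\mathcal F_\sigma$-measurable random function $\varphi$ supported in $(\sigma,\infty)$, this gives
$$\mathbb E\Big[\sum_ia_i\varphi(\tau_i)\,\Big|\,\mathcal F_\sigma\Big]=\int\varphi(t)\,(U*z)\Big(\frac{t-\sigma}h\Big)dt. \tag{7}$$
Choose an integer $m\geq4$ with $m\le C\log(1/h)$ such that $(U*z)(s)\ge1-h^2$ for all $s\ge m-2$. Put $\ell=mh$. For small $h$ we have $\ell\le1$.

**The state is close to a forecast.** For $b=0,1,\dots$, let $I_b=[b\ell,(b+1)\ell)$, and let $\sigma=\sigma_b$ be the first sample at or after $(b-1)\ell$. Every $t\in I_b$ satisfies $t-\sigma\ge(m-2)h$.

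On $I_b$, let $\bar x$ be the state obtained by starting from $x_\sigma$ and applying the true disturbance and the constant input $-qKe_\sigma^-$. The instance is fixed in advance, so $\bar x$ is $\mathcal F_\sigma$-measurable on $I_b$. Apply (7) on each block and sum:
$$(1-h^2)\,\mathbb E\int_0^\infty f_t(\bar x_t)\,dt\le\mathbb E\sum_{i\ge1}a_if_i(\bar x_i). \tag{8}$$

Let $\mathcal I_b$ index the samples in $[\sigma,(b+1)\ell)$. There are at most $5m$ of them. On every gap that starts at one of these samples,
$$e_t=\exp(A_c(t-\sigma))e_\sigma^-+\sum_{\sigma\le\tau_i\le t}\exp(A_c(t-\tau_i))j_i .$$
Hence, on $[\sigma,(b+1)\ell)$,
$$|u_t+qKe_\sigma^-|\le C\Big(\ell|e_\sigma^-|+\sum_{i\in\mathcal I_b}|j_i|\Big).$$
Integrating the dynamics gives, on $I_b$,
$$|x_t-\bar x_t|_{Q_+}\le D_b:=C\ell\Big(\ell|e_\sigma^-|+\sum_{i\in\mathcal I_b}|j_i|\Big).$$

Put $V=\mathbb E\,h\sum_i|j_i|^2$ and $D^2=\mathbb E\sum_b\ell D_b^2$. The times $\sigma_b$ are distinct, and each sample belongs to at most two of the sets $\mathcal I_b$. Also $|e_i^-|\le C|e_{i-1}^+|$. Cauchy–Schwarz and Lemma 5 therefore give
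$$D^2\le Ch^4m^5J^*+Ch^2m^4V. \tag{9}$$

**Comparing the costs.** Put $E=\mathbb E\int_0^\infty f_t(x_t)dt$ and $\hat E=\mathbb E\sum_ia_if_i(x_i)$. The weights of the samples in one block sum to at most $2\ell$. Apply the last inequality of (2) and Minkowski's inequality on both sides of (8). This yields
$$\sqrt E\le(1+h^2)\sqrt{\hat E}+CD .$$
By Lemma 5, $\hat E\le CJ^*$ and $V\le CJ^*$. Squaring and using (9),
$$E\le\hat E+Ch^2m^4J^*+Chm^2\sqrt{VJ^*}\le\hat E+\kappa V+Ch^2m^4J^* .$$
The input costs in $J$ and $\hat J$ are equal, so the lemma follows. ∎

## F Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Fix an algorithm $\mathcal A$ of period $h$ with finite ratio, and a horizon $T>2L$. The *quiet instance* has $w=0$ and state cost $|x|^2_{Q_-}$ throughout.

For $t_0\in[L,T-L]$, consider two further instances with disturbances $\pm w(\cdot-t_0)$. Their state cost is $|x|^2_{Q_-}$ before $t_0$ and $|x|^2_{Q_+}$ from $t_0$ on. The round trip and its negative show that both have $\mathrm{OPT}\le O$.

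Fix the seed. Let $t_0+s(t_0)$ be the first sample of the quiet run at or after $t_0$, or $T$ if there is none. The three runs have identical readings before $t_0$. They therefore use the same input until $t_0+s(t_0)$.

Half the difference of the two signed runs is a trajectory that starts from $0$ at time $t_0$. It is driven by $w(\cdot-t_0)$, and its input vanishes for a time $s(t_0)$. By the parallelogram law, the average cost of the two runs is at least $\Psi(s(t_0))$. Hence
$$\mathrm{CR}(\mathcal A)\,O\ge\mathbb E\,\Psi(s(t_0)). \tag{10}$$

Let $\Phi(l)=\int_0^l\Psi$. Since $\Psi$ is nondecreasing,
$$\Phi(l)\ge\Phi(h)+\Psi(h)(l-h),\qquad h\Psi(h)\ge\Phi(h).$$
The $n_T$ samples of the quiet run divide $[0,T]$ into $n_T+1$ intervals, with lengths $l_i$. Thus
$$\int_0^T\Psi(s(t))\,dt=\sum_i\Phi(l_i)\ge T\Psi(h)-(n_T+1)\big(h\Psi(h)-\Phi(h)\big).$$
Since $\mathbb En_T\le T/h+1$, the expectation of the left side is at least $T\Phi(h)/h-2h\Psi(h)$.

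Integrate (10) over $t_0\in[L,T-L]$. The two omitted end intervals contribute at most $2L\sup\Psi$. Divide by $T$ and let $T\to\infty$. ∎

**Proof of Lemma 8.** Take the probe $w_t=\psi(t)e^{At}p$, where $\psi$ is a smooth probability density supported in $(0,\varepsilon)$. Its free response is $e^{At}p\int_0^t\psi$. This equals $e^{At}p$ for $t\ge\varepsilon$, and it differs from $e^{At}p$ by $O(\sqrt\varepsilon)$ in $L^2$.

For any input, the square root of the cost therefore differs by $O(\sqrt\varepsilon)$ from its value under an instantaneous jump of the state by $p$ at time $0$. The terminal states are equal. Letting $\varepsilon\to0$, we may apply Lemma 7 to that jump.

Now let $L\to\infty$, and use the facts in Section 3.4. The delayed cost tends to $\Psi_p(s)$, uniformly for $s\in[0,h]$. For the round trip, steer $0$ to $p'$ before the jump, and steer $p+p'$ to $0$ after it. The least cost of doing so tends to $|p'|_Y^2+|p+p'|_X^2$. ∎

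If a causal algorithm observes continuously, the two signed runs still agree until $t_0$. So (10) holds with $\Psi(0)$ on the right. The choice of $p,p'$ in Appendix A then gives the lower bound $1+\lambda_0$ for such algorithms.

## G Proof of Theorem 2

**Lemma 11.** Let $0<\rho'<1+\Gamma^2$. For every sufficiently large $L$, there is a probe whose free response $d$ satisfies
$$\int_0^L|d|^2_{Q_+}dt>\rho'O,$$
where $O>0$ is the cost of a round trip that vanishes before time $0$.

*Proof.* Let $v$ be smooth and compactly supported in $(0,\infty)$, with $\int|v|^2=1$. Let $\dot\xi=A\xi+Bv$ and $\xi_0=0$. By density, we can choose $v$ so that $\Gamma_0^2:=\int_0^\infty|\xi|_{Q_+}^2$ is arbitrarily close to $\Gamma^2$, or arbitrarily large if $\Gamma=\infty$.

If $\Gamma=\infty$, choose $\Gamma_0^2>\rho'$ and take $w=-Bv$. Then $d=-\xi$, and the input $v$ keeps the state at zero at cost $1$.

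If $\Gamma<\infty$, choose $\Gamma_0>0$ with $1+\Gamma_0^2>\rho'$, and take $w=-(1+\Gamma_0^{-2})Bv$. On $[0,\infty)$, the free response costs $(1+\Gamma_0^{-2})(1+\Gamma_0^2)$. The input $v$ produces the state $-\xi/\Gamma_0^2$ and costs $1+\Gamma_0^{-2}$. This state decays exponentially, so steering it to zero during $[L-1,L]$ adds a cost that vanishes as $L\to\infty$. ∎

**Upper bound in (a).** Under $u\equiv0$ we have $x=x^*-\xi$, where $\xi$ is the response to the comparator input $v$. By (2) and Cauchy–Schwarz,
$$\sqrt J\le\Big(\int_0^Tf_t(x_t^*)dt\Big)^{1/2}+\Gamma\|v\|_{L^2}\le\sqrt{(1+\Gamma^2)J^*}.$$

**Lower bound in (a).** Take a probe from Lemma 11. Put $T=L$, and use the state cost $|x|^2_{Q_+}$ throughout. Run the algorithm with zero disturbance. Let $x^0$ be its state and $\mathcal T$ its finite set of sampling times in $[0,L)$.

Choose a smooth function $\psi$ with values in $[0,1]$ that equals $1$ on $\mathcal T$ and vanishes outside a small neighborhood of $\mathcal T$. Put
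$$\tilde w=w-\frac d{dt}(\psi d)+A\psi d .$$
This disturbance is smooth and compactly supported in $(0,L)$, because $d$ vanishes near $0$ and $\psi$ vanishes near $L$.

Under any input, replacing $w$ by $\tilde w$ subtracts $\psi d$ from the state. So the new free response is $\tilde d=(1-\psi)d$, and the old round trip still ends at zero. Call its new cost $\tilde O$. If the neighborhood is small enough, then
$$\int_0^L|\tilde d|_{Q_+}^2dt>\rho'\tilde O. \tag{11}$$

The function $\tilde d$ vanishes on $\mathcal T$. By induction over the samples, the disturbances $\pm\tilde w$ produce the same readings and inputs before time $L$ as the zero disturbance. The resulting states are $x^0\pm\tilde d$.

One of the two signs therefore costs at least $\int|\tilde d|^2_{Q_+}$, while both have $\mathrm{OPT}\le\tilde O$. By (11), the ratio exceeds $\rho'$. Since $\rho'<1+\Gamma^2$ was arbitrary, (a) follows.

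**Proof of (b).** Choose $L$ to be a multiple of $h$, and construct $\tilde w$ with $\mathcal T=h\mathbb Z\cap[0,L)$. Rescale it so that $|\tilde w|,|\dot{\tilde w}|\le W$. Rescaling preserves (11).

Use a translate of $\tilde w$ or $-\tilde w$ on each of the $\lfloor T/L\rfloor$ consecutive intervals of length $L$, and zero disturbance afterwards. Whatever happened earlier, the preceding argument shows that one sign makes the algorithm pay at least $\int_0^L|\tilde d|^2_{Q_+}$ on the current interval. The algorithm is deterministic, so all these signs can be fixed in advance.

The comparator pays $\tilde O$ on each interval and returns to zero. Hence $J-\rho'\mathrm{OPT}$ is at least $\lfloor T/L\rfloor$ times the positive gap in (11). ∎

## H Proof of Theorem 3

By the Jordan decomposition, $\|e^{As}\|=\Theta((1+s)^{k-1}e^{\alpha s})$ for $s\ge0$.

**Upper bound for $\alpha\ge0$.** Run Algorithm 2, and extend its grid to negative times. Put
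$$y=x^*-x,\qquad \delta=y+e,\qquad \chi=x^*-\theta .$$
The function $\chi$ vanishes outside $[0,T]$, and $\|\chi\|_{L^2}^2\le CJ^*$ by (2).

Between samples $\dot\delta=A\delta+Bv$, and at a sample $\delta_i^+=\chi_i$. So if the latest sample before $t$ was at time $t-s$, then $\delta_t$ equals the deterministic quantity
$$\delta_t^{(s)}=e^{As}\chi_{t-s}+\int_0^se^{Ar}Bv_{t-r}\,dr .$$
Let $G(s)=\|e^{As}\|+\int_0^s\|e^{Ar}\|dr$. Young's convolution inequality gives $\|\delta^{(s)}\|_{L^2}^2\le CG(s)^2J^*$. Since the phase of the grid is uniform,
$$\mathbb E\int|\delta|^2\le\frac{CJ^*}h\int_0^hG(s)^2ds,\qquad
\mathbb E\sum_i|\delta_i^-|^2\le\frac{CG(h)^2}hJ^*,\qquad
\mathbb E\sum_i|\chi_i|^2\le\frac ChJ^* .$$

Next,
$$e_i^+=\exp(A_ch)e_{i-1}^++\chi_i-\delta_i^- .$$
For $h\ge1$ we have $\sum_{l\ge0}\|\exp(A_clh)\|\le C$. Hence
$$\int|e|^2\le C\sum_i|e_i^+|^2\le C\sum_i\big(|\chi_i|^2+|\delta_i^-|^2\big).$$

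By (2), $f_t(x_t)+|u_t|^2\le2f_t(x_t^*)+C(|\delta_t|^2+|e_t|^2)$. Therefore
$$\mathrm{CR}(h)\le C\Big(1+\frac{G(h)^2}h+\frac1h\int_0^hG(s)^2ds\Big).$$
We have $G(s)\le C(1+s)^k$ if $\alpha=0$, and $G(s)\le C(1+s)^{k-1}e^{\alpha s}$ if $\alpha>0$. This gives both upper bounds.

**Lower bound for $\alpha>0$.** Apply Lemma 8 with $p'=0$, use $\Psi_p(s)\ge|e^{As}p|_X^2$, and sum over an orthonormal basis of vectors $p$. This gives
$$\mathrm{CR}(h)\ge\frac1{Ch}\int_{h-1}^h\|e^{As}\|^2ds\ge C^{-1}h^{2k-3}e^{2\alpha h}.$$

**Lower bound for $\alpha=0$.** Take $L=h$ and $w=-Bv$, where $v$ is smooth, compactly supported in $(0,h/2)$, and has unit $L^2$ norm. The input $v$ is a round trip of cost $1$. For $s\ge h/2$, the delayed cost $\Psi(s)$ is at least the cost of the free response on $[0,h/2]$. Taking the supremum over $v$ in Lemma 7 gives
$$\mathrm{CR}(h)\ge\tfrac12\Gamma_{h/2}^2 .$$

It remains to bound $\Gamma_l$ from below. Let $\mu$ be an eigenvalue on the imaginary axis with a Jordan block of size $k$, and let $\Pi$ be its spectral projection. The matrix $P=(A-\mu I)^{k-1}\Pi$ is nonzero and satisfies $PA=\mu P$. If $PB=0$, then $PA^iB=0$ for all $i$, which contradicts controllability. So $PBv_0\ne0$ for some $v_0$.

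The response $\xi$ to the input $e^{\mu t}v_0$ satisfies
$$\Pi\xi_t=e^{\mu t}\sum_{i=0}^{k-1}\frac{t^{i+1}}{(i+1)!}(A-\mu I)^i\Pi Bv_0 .$$
Thus $|\xi_t|\ge t^k/C$ for large $t$. A real operator between Hilbert spaces has the same norm as its complexification, so $\Gamma_l\ge l^k/C$ for large $l$. This proves the bound for large $h$. The remaining bounded range of $h$ is covered by $\mathrm{CR}(h)\ge1$.

**The case $\alpha<0$.** The input $u\equiv0$ needs no samples, so $\mathrm{CR}(h)\le1+\Gamma^2$. For the probe of Lemma 11, we have $\Psi(s)>\rho'O$ whenever $s\ge L$. Lemma 7 then gives $\mathrm{CR}(h)\ge(1-L/h)\rho'$. Let $h\to\infty$, and then let $\rho'\uparrow1+\Gamma^2$. ∎
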